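# A Sharp Uncertainty Principle for the Image Signature

Claude

*Autonomous unpublished manuscript*

**Abstract**—The image signature of Hou, Harel, and Koch is the sign of the discrete cosine transform (DCT) of an image. We determine how close the signatures of two separated sparse foregrounds can be in the worst case. Consider real foregrounds with at most $k$ and $l$ pixels, supported at distance at least $R\ge1$ from each other in a $d$-dimensional cube of $N$ pixels, with no vanishing DCT coefficient. We prove that the least Hamming distance between their signatures is $R^d+N/(kl)$, up to factors depending only on $d$. The main step is a construction attaining this bound. It yields a threshold for $k$-pixel foregrounds on arbitrary backgrounds with $m\ge1$ DCT coefficients. If $k^2m/N$ is small, any two foregrounds consistent with one binary signature overlap. If it is large, disjoint foregrounds can have identical signatures on a common background. The unquantized image, in contrast, determines the foreground as long as $km/N$ is small.

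**Index Terms**—Image signature, uncertainty principle, one-bit measurements, sparse trigonometric polynomials, saliency.

## 1 Introduction

A descriptor that is used to find objects should take different values when the objects are in different places. Hou, Harel, and Koch [1] proposed the image signature for images made of a spatially sparse foreground and a spectrally sparse background. Their localization bounds concern expectations under a random model and allow up to $N/6$ background coefficients. They also argue, by treating the DCT basis as random, that the Hamming distance between signatures measures the angle between images. This would put foregrounds with disjoint supports about $N/2$ bits apart. In this paper, we ask how much of this picture can be guaranteed from sparsity alone, by any method that reads only the signature.

In Section 2.2, we show that nonzero foregrounds with disjoint supports of sizes $k$ and $l$ have signature distance $D$ satisfying $klD\ge c_dN$. In Section 2.3, we construct examples showing that this inequality is sharp up to a constant whenever $kl\le N$. Section 2.4 gives the main result, Proposition 4: for binary signatures and supports at distance at least $R$, the least possible $D$ has order $R^d+N/(kl)$.

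Two applications follow. Section 3.1 exhibits two $64\times64$ images with disjoint supports of at most 125 pixels, whose signatures differ in only two entries. Section 3.2 finds the order of the background sparsity at which disjoint foregrounds become indistinguishable.

These are worst-case results. Our foregrounds take values of both signs and need not be contiguous, and our backgrounds depend on them. They limit deterministic versions of the guarantees in [1] and do not contradict its experiments.

### 1.1 Related Work

Donoho and Stark [2] proved the discrete uncertainty principle that makes sparse decompositions unique when amplitudes are known. Reconstruction from Fourier signs was studied by Curtis, Lim, and Oppenheim [3]. For Gaussian measurements, Jacques et al. [4] showed that Hamming distance approximates angle uniformly over sparse vectors. This can fail for other matrices, because a weak component added to a signal may change no sign [5], [6]. In those examples the two signals share their dominant component, whereas ours share no pixel. Acharya et al. [7] proved that exact recovery of every $k$-element support needs roughly $k^2$ sign measurements. We ask for much less than exact recovery.

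The closest mathematical work concerns the negative set of a trigonometric polynomial with mean zero. Babenko [8] showed that in degree $l$ its least relative measure is $1/(l+1)$. Tabachnikov [9] considered finite groups. Ismailov [10] bounds the measure from below by the Motzkin density of the spectrum. Applied to a product of two polynomials, that bound gives a continuous analogue of our Proposition 1. Our Proposition 2 adapts the classical proof of the Sturm–Hurwitz theorem (see [11]). We claim little novelty for these two lower bounds.

Our contribution is the matching construction. Comparing a constant with Babenko's polynomial gives sign disagreement of order $1/l$. The same order comes from multiplying by a mean-zero polynomial that is close to 1 on most of the circle, a device familiar from Menshov representation theory [12]. These examples use the terms of only one polynomial. We apply a correction of this kind to both, so that the two savings multiply and give $1/(kl)$. To our knowledge, no earlier example with disjoint spectra reaches this order.

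## 2 Signatures of Separated Foregrounds

### 2.1 Preliminaries

An image is a real array indexed by $\{0,\dots,n-1\}^d$, where $n\ge2$, and $N=n^d$. Its orthonormal DCT is

$$\hat x_\xi=c_\xi\,p_{\mathbf x}(\pi\xi/n),\qquad p_{\mathbf x}(\theta)=\sum_t x_t\prod_{q=1}^d\cos\big((t_q+\tfrac12)\theta_q\big).\tag{1}$$

Here $\xi\in\{0,\dots,n-1\}^d$, and $c_\xi=(2^j/N)^{1/2}$ when $\xi$ has $j$ nonzero coordinates. The signature is $\operatorname{sign}(\hat{\mathbf x})$, with $\operatorname{sign}(0)=0$. Table 1 collects our notation.

**TABLE 1. Notation and Terms**

| Term | Meaning |
|---|---|
| $T_{\mathbf x}$, $\Omega_{\mathbf x}$ | Supports of $\mathbf x$ and $\hat{\mathbf x}$ |
| $D(\mathbf f,\mathbf g)$ | Number of indices at which the signatures differ |
| Distance of supports | Least $\ell^\infty$ distance between a pixel of one and a pixel of the other |
| Binary signature | A signature with no zero entry |
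| Harmonic of $P$ | A vector $\nu$ such that $e^{i\nu\cdot\theta}$ has a nonzero coefficient in $P$ |

The entries of the DCT matrix have modulus at most $(2^d/N)^{1/2}$, so

$$\|\hat{\mathbf x}\|_\infty\le(2^d/N)^{1/2}\|\mathbf x\|_1,\qquad \|\mathbf x\|_\infty\le(2^d/N)^{1/2}\|\hat{\mathbf x}\|_1.\tag{2}$$

As in [2], the Cauchy–Schwarz inequality then gives

$$|T_{\mathbf x}|\,|\Omega_{\mathbf x}|\ge N/2^d\qquad(\mathbf x\ne0).\tag{3}$$

Both lower bounds use the product $r=p_{\mathbf f}p_{\mathbf g}$. Each harmonic of $r$ arises from a pair $t\in T_{\mathbf f}$, $t'\in T_{\mathbf g}$, and its $q$th coordinate is

$$\pm(t_q-t'_q)\quad\text{or}\quad\pm(t_q+t'_q+1).\tag{4}$$

Thus $r$ is a function on the group $\Gamma=\big((\pi/n)\mathbb Z/2\pi\mathbb Z\big)^d$, which has $2^dN$ elements. It is even in each variable and vanishes when any coordinate equals $\pi$. By (1) and Parseval's identity,

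$$\sum_{\theta\in\Gamma}r(\theta)=N\langle\mathbf f,\mathbf g\rangle.\tag{5}$$

### 2.2 Lower Bounds on the Hamming Distance

**Proposition 1 (Uncertainty principle for signs).** *If $\mathbf f,\mathbf g$ are nonzero and $\langle\mathbf f,\mathbf g\rangle\le0$, then*

$$|T_{\mathbf f}|\,|T_{\mathbf g}|\,D(\mathbf f,\mathbf g)\ge N/2^{2d+1}.$$

**Proof.** If $r$ vanishes on $\Gamma$, then $\Omega_{\mathbf f}$ and $\Omega_{\mathbf g}$ are disjoint. In that case $D\ge|\Omega_{\mathbf f}|$, and (3) suffices.

Otherwise $r$ is nonconstant, since it has a zero. Let $r_0$ be $r$ minus its mean on $\Gamma$. By (5), $r\le r_0$. Let $\mathcal V$ be the real span of the translates of $r_0$. By (4), its dimension is at most $s=4^d|T_{\mathbf f}||T_{\mathbf g}|$.

Every nonzero member of $\mathcal V$ has mean zero and so takes a negative value. Hence the origin is interior to the convex hull of the point evaluations in $\mathcal V^*$. Steinitz's theorem [13] states that an interior point of the convex hull of a set in $\mathbb R^v$ is interior to the convex hull of at most $2v$ of its points. There is therefore a set $X\subset\Gamma$, with $|X|\le2s$, on which every nonzero member of $\mathcal V$ takes a negative value.

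Applying this to the translates of $r_0$ shows that every translate of $X$ meets $\{r<0\}$. That set thus has at least $2^dN/(2s)$ points. After changes of coordinate signs, each point gives an index $\xi$ with $\hat f_\xi\hat g_\xi<0$, and each index arises at most $2^d$ times. So $D\ge N/(2s)$. □

**Proposition 2 (The cost of separation).** *Let $\mathbf f,\mathbf g$ be nonzero, with supports at distance at least $R$, where $R$ is a positive integer. Then $Z=\{\xi:\hat f_\xi\hat g_\xi\le0\}$ has at least $(R/2)^d$ elements.*

**Proof.** By (4), every harmonic of $r$ has a coordinate with modulus in $[R,2n-R]$. Hence $r$ is orthogonal on $\Gamma$ to every trigonometric polynomial of degree less than $R$ in each variable.

Suppose $|Z|<\lceil R/2\rceil^d$. By counting dimensions, some nonzero polynomial $\psi$ in $\cos\theta_1,\dots,\cos\theta_d$, of degree less than $\lceil R/2\rceil$ in each, vanishes at $\pi\xi/n$ for all $\xi\in Z$. Then $\sum_\Gamma r\psi^2=0$, and every term is nonnegative. So $\psi$ also vanishes at the indices outside $Z$. It thus vanishes on a product of $d$ sets of $n$ distinct cosine values. This is impossible, because its degree in each variable is less than $n$. □

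### 2.3 Separated Foregrounds with Nearly Equal Signatures

The construction starts from a target function $\sum_jz_j/W_j$, where each $1/W_j$ is a comb of narrow peaks. Near a peak of the $i$th comb, the $i$th term usually determines the sign. The $i$th foreground can therefore alter the other terms there, and it uses this freedom to cancel all pixels that it would share with another foreground. Sign errors occur mainly where peaks of two combs meet.

For an integer $K\ge2$, put $W(x)=1+4K(K-1)\sin^2(x/2)$. This is a cosine polynomial of degree 1, and $1\le W\le(2K)^2$. Its reciprocal is a multiple of a Poisson kernel:

$$\frac1{W(x)}=\frac1{2K-1}\sum_{\nu\in\mathbb Z}\Big(1-\frac1K\Big)^{|\nu|}e^{i\nu x}.\tag{6}$$

**Lemma 1 (Local cancellation).** *Let $B\ge1$ be an integer and $C_0=5^8$. There are real cosine polynomials $A>0$ and $H$, of degree at most $2(B+1)K$, such that $AW$ and $AWH$ have the same Fourier coefficients for $|\nu|\le B$, and*

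$$|H|\le(C_0/W)^{B+2}.$$

**Proof.** Let $s=2B+2$, and set

$$F(x)=\left(\frac{\sin(Kx/2)}{K\sin(x/2)}\right)^2,\qquad A=F^s+(2K)^{-2s}.$$

The normalized Fejér kernel $F$ has degree $K-1$. It satisfies $0\le F\le5/W$ everywhere and $F\ge2/5$ on $[0,\pi/K]$. In particular, $A\le2(5/W)^s$.

The weight $AWF^s$ defines an inner product on polynomials in $W$. So there is a polynomial $Q$ of degree at most $B$ such that

$$\int_0^\pi AWF^sQ(W)P(W)\,dx=\int_0^\pi AWP(W)\,dx\tag{7}$$

for every polynomial $P$ of degree at most $B$. The functions $P(W)$ are exactly the cosine polynomials of degree at most $B$. Hence $H=F^sQ(W)$ has the required degree and gives the required coefficients.

To bound $H$, let $\|Q\|$ be the norm in $L^2[1,3]$. The $j$th Legendre polynomial has modulus at most $\max(1,2|y|)^j$ at a real point $y$. Expanding $Q$ in Legendre polynomials of $w-2$ and applying Cauchy–Schwarz gives

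$$|Q(w)|\le(B+1)(2w)^B\|Q\|\le(4w)^B\|Q\|\qquad(w\ge1).\tag{8}$$

Take $P=Q$ in (7). On $[0,\pi/K]$, the function $W$ increases from 1 to at least 3, and $W'\le2\pi K$. The left side is therefore at least $(2/5)^{2s}\|Q\|^2/(2\pi K)$. By (8) and (6), the right side is at most

$$2\cdot5^s4^B\|Q\|\int_0^\pi\frac{dx}W\le2\cdot5^s4^B\|Q\|\,\frac\pi K.$$

Thus $\|Q\|\le4\pi^24^B(125/4)^s$. A second use of (8) gives

$$|H|\le4\pi^216^B(625/4)^sW^{-B-2}\le(5^8/W)^{B+2}.\qquad\square$$

**Proposition 3 (Construction).** *There is a constant $\kappa=\kappa(d)$ with the following property. Let $L\ge2$, $R\ge1$, and $K_1,\dots,K_L\ge2$ be integers, with all $K_i$ equal if $L\ge3$. Suppose $n\ge L^\kappa RK_1K_2$. Then there are images $\mathbf f^1,\dots,\mathbf f^L$ with binary signatures such that:*

1. *their supports are pairwise at distance at least $R$;*
2. *$|T_{\mathbf f^i}|\le L^\kappa K_i^d$ for each $i$;*
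3. *all their signatures agree outside one set of at most $L^\kappa N/(K_1K_2)^d$ indices.*

*For $L=2$, the statement also holds with $K_1=1$ and $K_2\ge2$, and $\mathbf f^1$ can then be a single pixel.*

**Proof.** We write $\lesssim$ for an inequality up to a factor $L^{O_d(1)}$. Put $B=2L^2$, $\Delta_i=6(B+1)K_i$, and $a=R+1$.

*Step 1: Spacing the combs.* We choose positive integers $M_1,\dots,M_L$ with the following property. Suppose that $i\ne j$ and that

$$\alpha M_i+\beta M_j+\sum_{h\ne i,j}\gamma_hM_h=0\tag{9}$$

for integers with $|\alpha|\le\Delta_i+1$, $|\beta|\le\Delta_j+1$, and $|\gamma_h|\le2$. Then $|\alpha|<B$. If moreover all $\gamma_h$ vanish, then $\alpha=\beta=0$.

For $L=2$, take $M_1=1$ and $M_2=\Delta_1+2$. Then (9) forces $\alpha=\beta=0$.

For $L\ge3$, take $M_h=M+h$ with $M=2L(\Delta_1+L)$. Since $|\alpha i+\beta j+\sum\gamma_hh|<M$, relation (9) splits into

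$$\alpha+\beta+\sum\gamma_h=0,\qquad \alpha i+\beta j+\sum\gamma_hh=0.$$

Hence $\alpha(i-j)=-\sum\gamma_h(h-j)$, which gives both claims.

Set $U=\sum_h\Delta_hM_h$ and $Y=2U+1$. In both cases $U\lesssim K_1K_2$. For large $\kappa$, we therefore have $4LaY\le n$.

*Step 2: The images.* Write $y=a\theta$. Take $W,A,H$ with parameter $K_i$, and define

$$W_i=\prod_{q=1}^dW(M_iy_q),\qquad A_i=\prod_{q=1}^dA(M_iy_q),\qquad H_i=\prod_{q=1}^dH(M_iy_q).$$

Let all $\lambda_j,\mu_j$ be independent and uniform on $[-1,1]$, and put

$$z_j=\lambda_j\cos\big((2j-1)Yy_1\big)+\mu_j\cos\big((4j-2)Yy_1\big).$$

Define $P_i=\sum_{j=1}^Lz_jV_{ij}$, where

$$V_{ii}=A_i(1+H_i^2)\prod_{h\ne i}W_h,\qquad V_{ij}=A_iW_i(1-H_i)\prod_{h\ne i,j}W_h\quad(j\ne i).\tag{10}$$

In the variable $y$, every harmonic of every $V_{ij}$ has the form

$$M_i\boldsymbol\alpha+\sum_{h\ne i}M_h\boldsymbol\gamma_h,\qquad \|\boldsymbol\alpha\|_\infty\le\Delta_i,\quad \|\boldsymbol\gamma_h\|_\infty\le1,\tag{11}$$

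with integer vectors $\boldsymbol\alpha,\boldsymbol\gamma_h$. Its coordinates thus have modulus at most $U$. Also, $P_i$ is even in each variable. It follows that $P_i$ is a combination of products $\prod_q\cos(\nu_q\theta_q)$ with $\nu\in a\mathbb Z^d$ and $0\le\nu_q<4LaY\le n$. By the product formula for cosines,

$$p_{\mathbf f^i}(\theta)=P_i\prod_q\cos(\theta_q/2)\tag{12}$$

defines an image. The term with index $\nu$ contributes only to pixels in $\nu-\{0,1\}^d$. The signature of $\mathbf f^i$ is the sign of $P_i$ at the points $\theta=\pi\xi/n$.

*Step 3: Separation.* In the variable $y$, a harmonic of $z_jV_{ij}$ is a harmonic of $V_{ij}$ shifted in the first coordinate by $\pm(2j-1)Y$ or $\pm(4j-2)Y$. These $4L$ shifts are distinct multiples of $Y$, and $Y>2U$. So if $P_i$ and $P_{i'}$ share a harmonic, with $i\ne i'$, then $V_{ij}$ and $V_{i'j}$ share one for some $j$. By symmetry, assume $i\ne j$.

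By Lemma 1, the function

$$\prod_q(AW)(x_q)-\prod_q(AWH)(x_q)$$

has no harmonic in $[-B,B]^d$. The shared harmonic therefore has a representation (11), coming from $V_{ij}$, with $|\alpha_q|\ge B+1$ for some $q$. Subtract its representation coming from $V_{i'j}$, and take coordinate $q$. This gives a relation (9) for the pair $i,i'$ in which the coefficient of $M_i$ has modulus at least $B$. That contradicts Step 1.

Thus different $P_i$ have no common harmonic. In the variable $\theta$, their harmonics are at distance at least $a$. The supports of the images are then at distance at least $a-1=R$.

*Step 4: Sparsity.* A sum $\sum_h\gamma_hM_h$ with $\gamma_h\in\{0,\pm1\}$ takes at most $9L^3$ values. This is clear for $L=2$. For $L\ge3$, the sum equals $uM+v$ with integers $|u|\le L$ and $|v|\le L^2$. By (11) and (12),

$$|T_{\mathbf f^i}|\le2^d\cdot4L\,\big(9L^3(2\Delta_i+1)\big)^d\lesssim K_i^d.$$

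*Step 5: The probability of a sign error.* Fix a point $\theta=\pi\xi/n$, and put

$$G=\sum_j\frac{z_j}{W_j},\qquad S_i=W_i\sum_{j\ne i}\frac{z_j}{W_j},\qquad \varepsilon_i=\frac{H_i+H_i^2}{1+H_i^2}.$$

Both $W_i$ and $V_{ii}$ are positive, and (10) gives

$$W_iG=z_i+S_i,\qquad P_i/V_{ii}=z_i+(1-\varepsilon_i)S_i.\tag{13}$$

By Lemma 1,

$$|\varepsilon_i|\le2\min(1,|H_i|)\le2C_0^{2d}/W_i^2.$$

For every $x$, at least one of $|\cos x|$ and $|\cos2x|$ is at least $1/2$. Hence $z_i$ has a density bounded by 1. It is also independent of $S_i$. By (13), the signs of $P_i$ and $G$ differ only if $z_i$ falls in an interval of length $|\varepsilon_iS_i|$ determined by $S_i$. Since $|z_j|\le2$,

$$\mathbb P(\operatorname{sign}P_i\ne\operatorname{sign}G)\le4C_0^{2d}\sum_{j\ne i}\frac1{W_iW_j}.\tag{14}$$

Equation (13) also shows that $P_i\ne0$ at this point almost surely.

*Step 6: Counting the errors.* For $i\ne j$, the sum of $1/(W_iW_j)$ over all indices is the $d$th power of a one-dimensional sum. Extend that sum to $0\le\xi<2n$. By (6), it is at most

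$$\frac{2n}{(2K_i-1)(2K_j-1)}\sum_{(\alpha,\beta)\in\Lambda}e^{-|\alpha|/K_i-|\beta|/K_j},\tag{15}$$

where $\Lambda$ is the lattice of integer pairs with $a(\alpha M_i+\beta M_j)\equiv0\pmod{2n}$.

If a point of $\Lambda$ has $|\alpha|<K_i$ and $|\beta|<K_j$, then $a|\alpha M_i+\beta M_j|\le aU<n$. So $\alpha M_i+\beta M_j=0$, and the point is zero by Step 1. Each box

$$[uK_i,(u+1)K_i)\times[vK_j,(v+1)K_j),\qquad u,v\in\mathbb Z,$$

therefore contains at most one point of $\Lambda$. The lattice sum in (15) is then at most $\big(2/(1-e^{-1})\big)^2<11$, so (15) is at most $10n/(K_iK_j)$.

Now sum (14) over $\xi$ and $i$. The expected number of indices at which some $P_i$ differs in sign from $G$ is at most

$$4L^2(10C_0^2)^d\,N/(K_1K_2)^d.$$

Some choice of the coefficients meets this bound and makes all the signatures binary.

*The single-pixel case.* Take $M_2=1$, $P_1=1$, and $P_2=A_2W_2(1-H_2)$ in (12). This is allowed because $a\Delta_2<n$ for large $\kappa$. Then $\mathbf f^1$ is the pixel at the origin. Since $P_2$ has no constant term, the $O_d(K_2^d)$ pixels of $\mathbf f^2$ are at distance at least $R$ from it.

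We have $P_2>0$ wherever $W_2>C_0^d$. So the signatures differ at no more than $C_0^d\sum_\xi1/W_2$ indices. The computation of Step 6, with one factor in place of two, bounds this by $C_0^d(5n/K_2)^d$.

Finally, the pixel $(n-1,\dots,n-1)$ has no vanishing DCT coefficient, because $\cos((n-\frac12)\pi\xi/n)=(-1)^\xi\cos(\pi\xi/2n)$. Adding a small multiple of it to $\mathbf f^2$ removes any zero coefficients and preserves all other signs. It also preserves the separation, since $n-1\ge R$. □

### 2.4 The Minimum Hamming Distance

**Proposition 4 (Main result).** *Let $k,l\ge1$ and $1\le R\le n-1$ be integers. Let $D_{\min}$ be the least value of $D(\mathbf f,\mathbf g)$ over images with binary signatures, $|T_{\mathbf f}|\le k$, $|T_{\mathbf g}|\le l$, and supports at distance at least $R$. Then*

$$4^{-d-1}\left(R^d+\frac N{kl}\right)\le D_{\min}\le C_d\left(R^d+\frac N{kl}\right),$$

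*where $C_d$ depends only on $d$.*

**Proof.** For binary signatures, the set $Z$ of Proposition 2 has exactly $D$ elements. Averaging the bounds of Propositions 1 and 2 gives the left inequality.

For the right inequality, assume $k\le l$, and set

$$u_1=(2^{-\kappa}k)^{1/d},\qquad u_2=(2^{-\kappa}l)^{1/d},\qquad u=\min(u_1u_2,\;2^{-\kappa}n/R).$$

It suffices to find an admissible pair with $D=O_d(N/u^d)$.

If $u<4$, use the single pixels $(0,\dots,0)$ and $(n-1,\dots,n-1)$, together with $D\le N$.

If $u\ge4$ and $u_1\ge2$, write $u=v_1v_2$ with $2\le v_i\le u_i$, and take $K_i=\lfloor v_i\rfloor$. If $u\ge4$ and $u_1<2$, take $K_1=1$ and $K_2=\lfloor u/2\rfloor\le u_2$. In both cases $u/4\le K_1K_2\le u$, and Proposition 3 with $L=2$ supplies the pair. □

## 3 Examples and Consequences

### 3.1 An Explicit Pair of Synthetic Images

The constants in Proposition 3 are very large. A special case of the same idea works at the image size used in [1].

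**Proposition 5 (Two columns against two rows).** *Let $d=2$, and let $n\ge8$ not be divisible by 3. There is an image $\mathbf f$ with at most $2n-3$ nonzero pixels such that $\mathbf f$ and its transpose have disjoint supports and $D(\mathbf f,\mathbf f^{\mathsf T})=2$.*

**Proof.** Let $\mathbf e_0,\mathbf e_1$ be the first two coordinate vectors of $\mathbb R^n$. The one-dimensional DCT of $\mathbf e_0$ is positive. The DCT of $\mathbf e_1$ equals it times $w_\xi=2\cos(\pi\xi/n)-1$, which is never zero.

Let $j=\lfloor n/3\rfloor$ and $J=\{j,j+1\}$, so that $w_j>0>w_{j+1}$. The angles $\pi\xi/n$ with $\xi\in J$ are within $2\pi/(3n)$ of $\pi/3$. All others are at least $4\pi/(3n)$ away. The function $2\cos\theta-1$ is decreasing on $[0,\pi]$. Its slope has modulus at most 2, and modulus greater than 1 on $(\pi/6,\pi/2)$. Since $n\ge8$, it follows that

$$|w_\xi|\le\frac{4\pi}{3n}<|w_{\xi'}|\qquad(\xi\in J,\ \xi'\notin J).\tag{16}$$

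Let $\boldsymbol\phi,\boldsymbol\phi'$ be the DCT basis vectors with indices $j$ and $j+1$, scaled to equal 1 at pixel 0. At pixel 1, they equal $w_j$ and $w_{j+1}$. For large $\tau>0$, define

$$\mathbf u=w_j\boldsymbol\phi'-w_{j+1}\boldsymbol\phi,\qquad \mathbf v=\frac{\boldsymbol\phi-\boldsymbol\phi'}{w_j-w_{j+1}},$$

$$\mathbf f=(\mathbf e_0+\tau\mathbf u)\otimes\mathbf e_1+(\mathbf e_1-\mathbf v)\otimes\mathbf e_0.$$

The image lies in the first two columns. Since $u_1=v_0=0$ and $v_1=1$, it vanishes at $(0,0)$, $(1,0)$, and $(1,1)$. This proves the claims about its support.

The transforms of $\mathbf u$ and $\mathbf v$ vanish off $J$, and $\hat{\mathbf u}>0$ on $J$. For $\xi_1\notin J$, the signature of $\mathbf f$ is therefore $\operatorname{sign}(w_{\xi_1}+w_{\xi_2})$. For $\xi_1\in J$ and large $\tau$, it is $\operatorname{sign}(w_{\xi_2})$. By (16), the first formula holds everywhere outside $J\times J$. The signature is thus symmetric except at $(j,j+1)$ and $(j+1,j)$, where its values are opposite. □

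For $n=64$, these are orthogonal images with at most 125 pixels each. The angle formula [1, Eq. (18)] would predict a distance near 2,048, and the true distance is 2.

### 3.2 Saliency in the Presence of a Background

Fix integers $k\ge1$ and $0\le m\le N$. Call a nonzero image $\mathbf f$ with $|T_{\mathbf f}|\le k$ an *explanation* of a pattern $\sigma\in\{\pm1\}^N$ if $\mathbf f+\mathbf b$ has signature $\sigma$ for some $\mathbf b$ with $|\Omega_{\mathbf b}|\le m$.

**Proposition 6 (The threshold for ambiguity).**

1. *The supports of any two explanations of $\sigma$ are at distance at most $2(2m)^{1/d}$. If $4^{d+1}k^2m<N$, they intersect.*
2. *There is $\kappa'=\kappa'(d)$ with the following property. If $L\ge2$ and $R\ge1$ are integers with $m\ge L^{\kappa'}(R^d+N/k^2)$, then some pattern has $L$ explanations whose supports are pairwise at distance at least $R$. One background serves for all of them.*
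3. *If $2^{d+2}km\le N$, no pattern has more than $2^{d+2}k$ explanations with pairwise disjoint supports.*

**Proof.** For two explanations $\mathbf f,\mathbf g$, we have $\hat f_\xi\hat g_\xi>0$ outside a set of at most $2m$ indices. Part 1 follows from Propositions 2 and 1.

For part 2, let

$$v=\min\big\{(L^{-\kappa}k)^{1/d},\ (L^{-\kappa}n/R)^{1/2}\big\}.$$

Since $m\le N$, the hypothesis gives $k\ge L^{\kappa'/2}$ and $n/R\ge L^{\kappa'/d}$. So $v\ge2$ for large $\kappa'$. Apply Proposition 3 with all $K_i=\lfloor v\rfloor$. The exceptional set has size at most

$$4^dL^\kappa\big(L^{2\kappa}N/k^2+L^{d\kappa}R^d\big),$$

which is at most $m$ for large $\kappa'$. Let $\hat{\mathbf b}$ be a sufficiently large positive constant on this set and zero elsewhere. Then all the images $\mathbf f^i+\mathbf b$ have the same binary signature.

Part 3 is a standard $\ell^1$ concentration argument of the kind used in [2]. Let $\bar{\mathbf x}=\operatorname{IDCT}(\sigma)$, which has energy $N$. For an explanation $\mathbf f$, (2) gives $\|\hat{\mathbf f}\|_\infty\le2^dk\|\hat{\mathbf f}\|_1/N$. Hence

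$$\langle\bar{\mathbf x},\mathbf f\rangle\ge\|\hat{\mathbf f}\|_1-2m\|\hat{\mathbf f}\|_\infty\ge\tfrac12\|\hat{\mathbf f}\|_1\ge\tfrac12\Big(\frac N{2^dk}\Big)^{1/2}\|\mathbf f\|_2.$$

So $\bar{\mathbf x}$ has energy at least $N/(2^{d+2}k)$ on $T_{\mathbf f}$. Summing over disjoint supports gives the claim. □

The largest possible distance between two explanations is therefore zero when $m<c_dN/k^2$. It has order $m^{1/d}$ once $m\ge C'_d\max(1,N/k^2)$, by part 2 with $L=2$.

Part 2 applies to every saliency algorithm that reads only the signature. The open neighborhoods of radius $R/2$ around the $L$ supports are disjoint, and the algorithm returns the same nonnegative map for all $L$ images. For one of those images, at most a fraction $1/L$ of the saliency lies in the neighborhood of the true foreground.

This loss is caused by taking signs. Applying (3) to the difference of two foregrounds shows that $\mathbf f+\mathbf b$ determines $\mathbf f$ whenever $2^{d+2}km<N$. For $k$ of order $\sqrt N$, the image thus tolerates on the order of $\sqrt N$ background coefficients, while a bounded number can make its signature ambiguous.

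## 4 Conclusion

We showed that the least Hamming distance between the binary signatures of foregrounds with at most $k$ and $l$ pixels, at distance at least $R$, has order $R^d+N/(kl)$ in every fixed dimension. Consequently, a guarantee based on sparsity alone that the signature distinguishes disjoint $k$-pixel foregrounds can tolerate on the order of $N/k^2$ background coefficients, and no more.

One quantity remains undetermined. For $k\le\sqrt N$ and $m$ between large multiples of $N/k^2$ and small multiples of $N/k$, the largest number of disjoint explanations is at least a fixed positive power of $k^2m/N$ and at most $O_d(k)$. We do not know its exact order.
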